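# Large symmetry groups open the edge of chaos into a phase: two-input correlations in random $O(k)$-equivariant networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Iqbal et al. proposed that a spontaneously broken symmetry lets a deep network propagate signals coherently without being tuned to the edge of chaos. In their mean-field theory, however, the correlation between two inputs decays to zero, and they asked whether a refined dynamics could have a non-trivial fixed point. We prove that their own $O(k)$-equivariant tanh network has one at Gaussian initialization, once $k$ is of the order of the square root of the width $N$.

We derive the exact two-input dynamics as $N\to\infty$, with depth measured in units of $\sqrt N$, for distinct inputs that have equal limiting spectra and are spread over at least order $\sqrt N$ directions. The rotation-invariant correlation has a positive limit for every weight scale $\sigma_W>1$. This limit equals one exactly when the effective rank of the inputs reaches an explicit multiple of $\sqrt N$ and $\sigma_W\le\sigma_\star\approx1.596$. The convergence is then slower than every exponential, so the correlation depth is infinite on a whole interval of weight scales. On that interval we also take the infinite-depth limit first. Any two inputs of sufficient rank then agree at most layers up to a slowly varying rotation, with an error that vanishes as the width grows.

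## 1 Motivation

The classical theory of deep random networks follows the correlation between two inputs through the layers [2, 3]. In the ordered phase the inputs merge exponentially fast, and in the chaotic phase they fail to merge. On the boundary, the *edge of chaos*, they merge with an infinite correlation depth. Reaching this boundary normally requires tuning the weight variance.

Iqbal, Keller, Song, Miyato and Welling [1] proposed symmetry as a substitute for this tuning. If the layers are equivariant and the activations do not vanish, then the position of the representation along its group orbit, a *Goldstone mode*, passes from layer to layer. Their networks train over a wide range of weight variances, and do better with larger groups.

Their theory leaves a gap. For $U(1)$ the relative phase of two inputs is conserved, but the magnitude $\Delta$ of their correlation decays exponentially. By the classical criterion the broken phase is therefore chaotic. The authors ask whether some refinement could give $\Delta$ a non-trivial fixed point [1, Section 2.3].

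In this work we show that enlarging the group is enough. We solve the two-input dynamics of their $O(k)$ network at initialization, in the limit where the width $N$ grows and the depth is of order $\sqrt N$. For Gaussian inputs with $k$ proportional to $\sqrt N$, the result is as follows. Here $\beta\in(0,1)$ is an explicit function of $\sigma_W$, and $Q$ is the $O(k)$ analogue of the squared normalized $\Delta$.

| Parameters, with $\sigma_W>1$ | Limit of $Q$ in depth |
|---|---|
| $k\ge2\sqrt{\beta N}$ and $\sigma_W\le\sigma_\star\approx1.596$ | $1$, with infinite correlation depth |
| all other values | strictly between $0$ and $1$ |

This scaling is within practical range: the recurrent experiments of [1] use $N=256$ with $k$ up to $48$.

### 1.1 Why the size of the group matters

We begin with a heuristic picture, which the proofs do not use. Suppose the representation occupies $j$ of the $k$ internal directions.

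The radii of the capsules then fluctuate by a relative amount of order $j^{-1/2}$. The nonlinearity therefore has two effects of order $1/j$ per layer: it equalizes the occupied directions, and it decorrelates different inputs. A Gaussian matrix of finite width has the opposite two effects, each of order $j/N$. It favors some directions over others, and it draws different inputs towards the same ones.

At fixed $k$ and infinite width only the first pair is visible. All four compete when $j$ is of order $\sqrt N$. One further direction then grows at rate $2\beta/j-j/2N$. If enough directions are available, the representation settles at $j=2\sqrt{\beta N}$, where this rate vanishes, so the network makes itself marginal. The remaining question is whether the nonlinearity destabilizes this marginal state. We will find a feedback loop whose gain is exactly $3\beta/2$.

### 1.2 Prior work

Slow convergence of correlations at the edge of chaos is studied in [3, 4]. Normalization combined with skip connections can also remove the need for tuning [5]; our network has neither. Finite-width effects for a fixed number of inputs are treated in [6, 7]. Equivariance forces zero Lyapunov exponents along group orbits [8], but this does not decide whether different orbits approach each other.

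A radial nonlinearity is closely related to batch normalization with batch size $k$. For fixed batch size and infinite width, batch normalization is chaotic [9]. The scale $\sqrt N$ for the rank of a *single* representation was identified in [10, 11]. The closest convergence result is that of Meterez et al. [12]. With orthogonal weights and $k=N$, they show that a batch-normalized representation tends to an orthogonal matrix, and hence to one fixed orbit. Our weights are Gaussian, $k$ can be much smaller than $N$, and the common orbit is random.

We borrow several tools: characteristics for resolvents [14], products of resolvents as a measure of overlap [15], and log-determinant potentials [12]. Wishart laws also arise as stationary laws of related multiplicative matrix dynamics [16].

## 2 Model and theoretical description

### 2.1 Equivariant layers and the order parameter

The network has $N$ capsules, which are the rows of $Z^l\in\mathbb R^{N\times k}$:
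$$
Z^{l+1}=W^l\phi(Z^l),\qquad \phi(z)=\frac{\tanh|z|}{|z|}\,z\quad\text{on each row}. \tag{1}
$$
The entries of the $N\times N$ matrices $W^l$ are independent $\mathcal N(0,\sigma^2/N)$, and $\sigma=\sigma_W>1$ is fixed. Every layer commutes with $Z\mapsto Z\Theta$ for $\Theta\in O(k)$. We allow $k$ to depend on $N$.

Let $h(\zeta)=\sigma^2\tanh^2(\sqrt\zeta)/\zeta$ be the squared gain at squared radius $\zeta$, and let $q$ solve $h(q)=1$. Define
$$
\beta=-qh'(q)=1-\frac{2\sqrt q}{\sinh 2\sqrt q},\qquad r=2\sqrt{\beta N},\qquad \tau=\frac{2\beta}{r}=\frac{r}{2N}. \tag{2}
$$
We measure rank in units of $r$, and assign time $\tau$ to one layer. The parameter $\beta$ increases from $0$ to $1$ with $\sigma$. It equals $2/3$ at
$$
\sigma_\star=x\coth x\approx1.596,\qquad\text{where } x>0 \text{ solves }\sinh 2x=6x .
$$

Send a second input $\tilde Z^0$ through the same weights. Our order parameter is
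$$
Q^l=\frac{\|\phi(Z^l)^\top\phi(\tilde Z^l)\|_F^2}{\|\phi(Z^l)^\top\phi(Z^l)\|_F\,\|\phi(\tilde Z^l)^\top\phi(\tilde Z^l)\|_F}\in[0,1]. \tag{3}
$$
This is the uncentered form of linear kernel alignment [13]. It equals one exactly when the two representations agree up to a rotation and a scale. Its $U(1)$ counterpart is $(\Delta/c)^2$ in the notation of [1], evaluated in a single network without first averaging over weights.

It is convenient to normalize. Put
$$
X=\frac{\sqrt r\,\phi(Z)}{\|\phi(Z)\|_F},\qquad P=XX^\top,\qquad P_u=P(1+uP)^{-1},\qquad \langle\,\cdot\,\rangle=\frac1r\operatorname{tr},
$$
so that $\langle P\rangle=1$ and $Q=\langle P\tilde P\rangle/(\langle P^2\rangle\langle\tilde P^2\rangle)^{1/2}$. A sequence of input pairs is **regular** if, at layer zero and as $N\to\infty$:

1. For both inputs, $N^{-1}\|\phi(Z)\|_F^2$ is bounded away from zero and the operator norm $\|P\|$ is bounded.
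2. For every $u>0$, the numbers $\langle P_u\rangle$ and $\langle\tilde P_u\rangle$ have a common limit $w_0(u)$, and $\langle P_u\tilde P_u\rangle$ has a limit.
3. The inputs are distinct: $\liminf\langle(P-\tilde P)^2\rangle>0$.

The common limit in the second condition corresponds to the assumption $C_{11}=C_{22}$ of [1]. The **effective rank** is $\kappa=\lim_{u\to\infty}uw_0(u)\in(0,\infty]$.

For example, let the entries be independent $\mathcal N(0,1/k)$, with correlation $c\in(-1,1)$ between the two inputs, and let $k/r$ have a finite positive limit. The conditions then hold in probability, and $\kappa=\lim k/r$.

### 2.2 Phases of coherence

**Theorem 1 (phase diagram).** *Fix $\sigma>1$ and a regular pair of inputs. For each $t\ge0$, the variable $Q^{\lfloor t/\tau\rfloor}$ converges in probability as $N\to\infty$ to a deterministic $Q(t)<1$. The limit $Q^\star=\lim_{t\to\infty}Q(t)$ exists and depends only on $\beta$ and $\min(\kappa,1)$.*

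1. ***Coherent phase.*** *If $\kappa\ge1$ and $\sigma\le\sigma_\star$, then $Q^\star=1$ and*
$$
\lim_{t\to\infty}\frac1t\log\big(1-Q(t)\big)=0 .
$$
2. ***Partially coherent phase.*** *In all other cases $0<Q^\star<1$, and $Q^\star$ is given by (10) below. At fixed $\sigma$, we have $Q^\star=O(\kappa^2)$ as $\kappa\to0$.*

The last statement connects with the vanishing fixed point found in [1] for a fixed group.

Inside the coherent phase we can give the precise decay, provided the inputs already have the equilibrium spectrum. This spectrum consists of $r$ eigenvalues following the Marchenko–Pastur law of ratio one, for which $w_0=(1-uw_0)^2$.

**Theorem 2 (power laws).** *Let $1<\sigma<\sigma_\star$, and take a regular pair with $w_0=(1-uw_0)^2$. Then*
$$
1-Q(t)\le\frac{2(1+2t)^2}{2-3\beta}\big(1-Q(0)\big)\quad\text{for all }t,
\qquad
\lim_{t\to\infty}t^3\big(1-Q(t)\big)=\frac{6}{2-3\beta}.
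$$

Small differences between inputs are thus amplified at most polynomially. The decay exponent is the same across the interval, and its amplitude diverges at $\sigma_\star$.

These two theorems take the width to infinity first. Coherence also holds in the opposite order, with no assumption on the inputs beyond their rank.

**Theorem 3 (infinite depth first).** *Let $1<\sigma\le\sigma_\star$, and let $Z^0,\tilde Z^0$ be any deterministic inputs of rank at least $(1-o(1))r$. For all $T,\delta>0$,*
$$
\lim_{N\to\infty}\ \limsup_{L\to\infty}\ \frac1L\sum_{l<L}\mathbb P\left(\min_{\Theta\in O(k)}\ \max_{l\le l'\le l+T\sqrt N}\frac{\|\phi(Z^{l'})\Theta-\phi(\tilde Z^{l'})\|_F}{\|\phi(Z^{l'})\|_F}>\delta\right)=0 .
$$

At a typical deep layer, the two inputs therefore differ to leading order only by a Goldstone rotation. That rotation is frozen over any fixed multiple of $\sqrt N$ layers. It need not be trivial: the row space of $Z^l$ is almost surely conserved, so inputs with orthogonal row spaces stay orthogonal at every depth.

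### 2.3 Large $N$ analysis

We now describe the equations behind these results. They are derived in Appendices A and B and solved in Appendix C. Theorem 3 is proved in Appendix D.

**Spectral dynamics.** Let $w(t,u)$ and $\mu(t)$ be the limits of $\langle P_u\rangle$ and $\langle P^2\rangle$. Put $n=uw$, and let a dot denote the transport operator $\partial_t-[1+u(\mu-2n)]\partial_u$. Then
$$
\dot w=(\mu-2n)w,\qquad \mu(t)=-\partial_uw(t,0). \tag{4}
$$
Solutions relax to the equilibrium
$$
w=(\rho-n)(\rho^{-1}-n),\qquad \mu=\rho+\rho^{-1},\qquad \rho=\min(\kappa,1). \tag{5}
$$

**Two-input correlation.** The limit $p(t,u)$ of $\langle P_u\tilde P_u\rangle$ satisfies
$$
\dot p=2(\mu-2n)p+2(w-up)^2-\gamma p,\qquad \gamma(t)=\frac\beta2\big(\mu(t)-p(t,0)\big). \tag{6}
$$
Here $Q(t)=p(t,0)/\mu(t)$. The square in (6) is the alignment caused by the shared weights. The last term is the decorrelation caused by the nonlinearity.

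At the equilibrium (5), introduce a coordinate $s\ge0$ by $\mathrm dn/\mathrm ds=w$ and $n(0)=0$. Let $y$ be the limit of $\frac12\langle(P_u-\tilde P_u)^2\rangle$, multiplied by $(\mathrm du/\mathrm ds)^2$. Equation (6) becomes
$$
(\partial_t-\partial_s)y=\gamma(t)\,(K-y)-Jy^2,\qquad \gamma(t)=\frac\beta2\,y(t,0), \tag{7}
$$
where
$$
K(s)=(\mu-2n)(1-n^2),\qquad J(s)=\frac{2n^2}{(1-n^2)^2}. \tag{8}
$$

**The fixed point.** Near $y=0$, equation (7) is a renewal equation with total gain $\frac\beta2\int_0^\infty K\,\mathrm ds$. If $\rho<1$, then $K$ has a positive limit and the gain is infinite. If $\rho=1$, then $w=(1-n)^2$ and
$$
\int_0^\infty K\,\mathrm ds=\int_0^12(1+n)\,\mathrm dn=3. \tag{9}
$$
This gives the threshold $\beta=2/3$.

For $c\ge0$, let $\Psi(c)=y(0)$, where $y$ is the unique nonnegative solution of $-y'=c(K-y)-Jy^2$ on $[0,\infty)$. In the partially coherent phase,
$$
Q^\star=1-\frac{\Psi(\gamma^\star)}{\rho+\rho^{-1}},\qquad\text{where $\gamma^\star$ is the unique positive root of }\ \gamma^\star=\frac\beta2\Psi(\gamma^\star). \tag{10}
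$$

## 3 Conclusion

In the scaling limit studied here, equivariance under a large group removes the need to tune the weight variance. For inputs of sufficient effective rank, the correlation depth is infinite throughout $1<\sigma_W\le\sigma_\star$, and the inputs come to differ only by a rotation. Symmetry breaking alone does not give this behavior, since both the rank condition and the upper limit on $\sigma_W$ are sharp.

The activation enters only through $\beta$. The proofs use just the properties of $h$ listed in Appendix A. They apply, for instance, to $\phi(z)=z/\sqrt{1+|z|^2}$, for which $\beta=1-\sigma^{-2}$ and $\sigma_\star=\sqrt3$.

**Limitations.** All results concern initialization. Criticality is measured by two-input correlations, and we prove no bound on the input–output Jacobian. The partially coherent fixed point is established only with the width sent to infinity first. Theorem 3 does not assert exact locking at finite width, or convergence of the rotation over unlimited depth.

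# Appendix

## A The effect of one layer

Put $F(\zeta)=\zeta h(\zeta)$. We use the following properties:

- $h(0)=\sigma^2$, $h'<0$, and $h(\zeta)\ge\sigma^2/(1+\zeta)$.
- $F$ is increasing and at most $\sigma^2$.
- $\sqrt h$ and $F$ have bounded first and second derivatives.

The nuclear norm is written $\|\cdot\|_1$.

Let $q_l=\sigma^2\|\phi(Z^l)\|_F^2/N$, and write $W^l=\sigma U/\sqrt N$, where $U$ has standard Gaussian rows $\xi_i$. The rows of $Z^{l+1}$ have squared radii $\zeta_i=q_l\,\xi_i^\top P\xi_i/r$, and $q_{l+1}=N^{-1}\sum_iF(\zeta_i)$. In this appendix, expectations are conditional on layer $l$. Define
$$
\bar q=\mathbb Eq_{l+1},\qquad \chi=\frac{q_{l+1}}{\bar q},\qquad a_i=\sqrt{\frac{h(\zeta_i)\,q_l}{\bar q}},\qquad A=\frac{\operatorname{diag}(a_i)\,U}{\sqrt N}.
$$
Then $X^{l+1}=\chi^{-1/2}AX^l$ exactly.

At finite width we write
$$
\mu=\langle P^2\rangle,\quad \gamma=\tfrac\beta4\langle(P-\tilde P)^2\rangle,\quad \Pi=uP_u,\quad n=\langle\Pi\rangle,\quad \pi=\langle\Pi\tilde\Pi\rangle,\quad \omega=\langle X^\top\tilde X\rangle,
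$$
and $H=(\mu-2n-P)\Pi(1-\Pi)$. A layer is **$\Lambda$-good** if $\mu,\tilde\mu,1/q_l,1/\tilde q_l\le\Lambda$.

**Lemma 4.** *Fix $\Lambda$ and $u$, and let $\varepsilon=|q_l-q|+|\tilde q_l-q|+o(1)$. Uniformly over $\Lambda$-good layers, the increments of $n,\pi,\omega$ have second moments $O(\tau^2)$. Up to errors $O(\tau\varepsilon)$, their means are $\tau$ times*
$$
\begin{aligned}
n:&\quad\langle H\rangle,\\
\pi:&\quad\langle H\tilde\Pi\rangle+\langle\Pi\tilde H\rangle+2(n-\pi)(\tilde n-\pi)-\gamma\pi,\\
\omega:&\quad\tfrac12(\mu+\tilde\mu-\gamma)\,\omega-\tfrac12\langle X^\top(P+\tilde P)\tilde X\rangle .
\end{aligned} \tag{11}
$$
*Moreover $\mathbb E\mu_{l+1}\le\mu_l+3\tau$ for large $N$, while $\bar q=F(q_l)+O(1/r)$ and $\operatorname{Var}q_{l+1}=O(N^{-3/2})$.*

**Proof.** *The gains.* All $L^j$ norms of $\xi^\top P\xi-r$ are $O(\sqrt r)$. Taylor expansion gives the claims about $q_{l+1}$. It also gives $\|\chi-1\|_{L^2}=O(N^{-3/4})=o(\tau)$ and, in every $L^j$,
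$$
a=1-\frac{\beta_l}{2r}(\xi^\top P\xi-r)+O(1/r),\qquad \beta_l=-\frac{q_lh'(q_l)}{h(q_l)}=\beta+O(\varepsilon).
$$
In particular $\mathbb E(a-\tilde a)^2=\tau\gamma+O(\tau\varepsilon)$.

Apply the Gaussian identity $\mathbb E[f\xi\xi^\top]=(\mathbb Ef)I+\mathbb E\nabla^2f$ to $f=a\tilde a$. Since $\nabla^2\zeta=2q_lP/r$ and $\mathbb E|\nabla\zeta|^2=O(1/r)$, we obtain
$$
\mathbb EA^\top\tilde A=\mathbb E[a\tilde a]\,I-\frac{\beta_l+o(1)}{r}P-\frac{\tilde\beta_l+o(1)}{r}\tilde P+R,\qquad\|R\|_1=O(1/r). \tag{12}
$$
The $o(1)$ terms are scalars, and the formula also holds with $\tilde A=A$. In that case the identity $\mathbb E\operatorname{tr}(A^\top AP)=r$ and the bound $\|P\|\le\sqrt{\Lambda r}$ give $\mathbb Ea^2=1+2\beta_l\mu/r+o(1/r)$. Hence
$$
\mathbb E[a\tilde a]=1+\tfrac\tau2(\mu+\tilde\mu-\gamma)+O(\tau\varepsilon). \tag{13}
$$

Omitting the factors $\chi,\tilde\chi$ changes the new values of $n,\pi,\omega$ by $O(|\chi-1|+|\tilde\chi-1|)$, so we may omit them. The claims for $\omega$ now follow from (12) and (13), because $\langle X^\top A^\top\tilde A\tilde X\rangle$ is an average of $N$ independent variables of bounded variance.

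*The fluctuations.* Let $V,\tilde V$ have $N$ rows, operator norms at most one, and squared Frobenius norms $O(r)$. Put
$$
E_{11}=V^\top(A^\top A-I)V,\quad E_{12}=V^\top(A^\top\tilde A-I)\tilde V,\quad E_{22}=\tilde V^\top(\tilde A^\top\tilde A-I)\tilde V .
$$
Let $E^0_{ab}$ be the same matrices with each bracket replaced by $\Omega=U^\top U/N-I$. In every $L^j$,
$$
\|E^0_{ab}\|_F=O(1),\qquad \|E_{ab}-E^0_{ab}\|_F=O(r^{-1/2}),\qquad \|E^0_{ab}\|=O(r^{-1/2}). \tag{14}
$$

For the first two bounds, apply the Marcinkiewicz–Zygmund inequality to averages of $N$ independent rank-one matrices. The summands have Frobenius norms $O(r)$ and $O(\sqrt r)$ in $L^j$, respectively, and the means are controlled by (12) and (13).

For the third bound, apply [17] to the vector $(V^\top\xi,\tilde V^\top\xi)$. That result says that the sample covariance of $N$ Gaussian vectors of covariance $\Sigma$ has operator-norm error $O(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/N}+\operatorname{tr}\Sigma/N)$ in every $L^j$.

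*The resolvents.* Choose $V=\sqrt u\,X(1+uX^\top X)^{-1/2}$, so that $VV^\top=\Pi$, and put $\Gamma=V^\top\tilde V$. The new value of $\Pi$ is $AV(I+E_{11})^{-1}V^\top A^\top$. The new values of $rn$ and $r\pi$ are therefore
$$
\operatorname{tr}\,(I+E_{11})^{-1}(V^\top V+E_{11}),\qquad
\operatorname{tr}\,(I+E_{11})^{-1}(\Gamma+E_{12})(I+E_{22})^{-1}(\Gamma+E_{12})^\top .
$$

Expand these to second order. When all $\|E_{ab}\|\le1/2$, the remainder is $O(\max\|E_{ab}\|\max\|E_{ab}\|_F^2)$, which is $o(1)$ in $L^2$. By (14), the complementary event has probability smaller than any power of $1/N$. It contributes $o(1)$, since all terms have polynomially bounded moments.

The first-order terms have variance $O(r^2/N)=O(1)$. By (12) and (13), their means are, up to $O(\varepsilon)$,
$$
\tau\operatorname{tr}(\mu-P)\Pi(1-\Pi)
$$
and
$$
\tau\operatorname{tr}\big[(\mu-P)\Pi(1-\Pi)\tilde\Pi+\Pi(\tilde\mu-\tilde P)\tilde\Pi(1-\tilde\Pi)-\gamma\Pi\tilde\Pi\big].
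$$

The second-order terms are $\operatorname{tr}E_{11}^2(V^\top V-I)$ and
$$
\operatorname{tr}\big[E_{11}^2\Gamma\Gamma^\top+\Gamma E_{22}^2\Gamma^\top+E_{11}\Gamma E_{22}\Gamma^\top+E_{12}E_{12}^\top-2E_{11}E_{12}\Gamma^\top-2E_{12}E_{22}\Gamma^\top\big].
$$
They are $O(1)$ in $L^2$, and replacing $E$ by $E^0$ changes them by $o(1)$. We use
$$
\mathbb E\operatorname{tr}(B_1\Omega B_2\Omega)=\frac{\operatorname{tr}B_1\operatorname{tr}B_2+\operatorname{tr}B_1B_2^\top}{N},
$$
whose last term is $O(r/N)$ in each application. The two means are thus $r^2/N=2r\tau$ times
$$
-n\langle\Pi(1-\Pi)\rangle\qquad\text{and}\qquad
n\langle\Pi^2\tilde\Pi\rangle+\tilde n\langle\Pi\tilde\Pi^2\rangle+\pi^2+n\tilde n-2(n+\tilde n)\pi,
$$
up to $o(1)$. Adding the two orders and dividing by $r$ gives (11).

*The second moment.* The variance of $X^\top A^\top AX$ contributes at most
$$
(rN)^{-1}\mathbb E[a^4(\xi^\top P\xi)^2]=(2+o(1))\tau
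$$
to $r^{-1}\mathbb E\|X^\top A^\top AX\|_F^2$. By (12), its mean contributes at most
$$
\mu+\frac{4\beta_l}{r}\big(\mu^2-\langle P^3\rangle\big)+o(1/r)\big(1+\langle P^3\rangle\big).
$$
Here we used $\|P\|=o(r)$ and, for the terms containing $R$, the bound $\|P\|^2\le(r\langle P^3\rangle)^{2/3}$. Since $\langle P^3\rangle\ge\mu^2$ and $\beta_l$ is bounded away from zero, this expression is at most $\mu+o(\tau)$.

Restoring the factor $\chi^{-2}$ costs $o(\tau)$ on the event $\chi\ge1/2$. The complement has probability $O(N^{-3/2})$, and $\mu_{l+1}\le r$ always. ∎

## B The scaling limit

### B.1 Compactness

We call $w$ a **solution** if it satisfies (4) in time-integrated form for $u>0$, and
$$
w(t,u)=\int\frac{\nu_t(\mathrm dx)}{1+ux}
$$
for probability measures $\nu_t$ on $[0,\infty)$ with locally bounded means $\mu(t)$. At finite width, $\nu$ gives mass $x/r$ to each eigenvalue $x$ of $P$.

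**Proposition 5.** *Suppose the initial pairs are independent of the weights, and that $\mu_0,\tilde\mu_0,1/q_0,1/\tilde q_0$ are tight. Then the functions $\langle P_u\rangle,\langle\tilde P_u\rangle,\langle P_u\tilde P_u\rangle$ at layer $\lfloor t/\tau\rfloor$ are tight for locally uniform convergence on $[0,\infty)\times(0,\infty)$, together with their $u$-derivatives.*

*In every limit, $w$ and $\tilde w$ are solutions. If $w\equiv\tilde w$, then $p$ satisfies (6), and the coefficients $\mu,\tilde\mu,\gamma$ converge in $L^1_{\rm loc}(\mathrm dt)$.*

**Proof.** Stop at the first layer that is not $\Lambda$-good. Until then $\mu_l-3\tau l$ is a supermartingale. So $\mu_l$ exceeds $\Lambda$ before layer $T/\tau$ with conditional probability at most $(\mu_0+3T)/\Lambda$.

By Chebyshev's inequality and a union bound, $|q_{l+1}-F(q_l)|\le N^{-1/4}$ at all these layers with probability $1-o(1)$. The increasing map $F$ lies above the diagonal on $(0,q)$ and below it on $(q,\infty)$. Hence $q_l$ stays bounded away from zero, and it remains in any given neighborhood of $q$ after a bounded number of layers. Stopping is therefore unlikely for large $\Lambda$, and the errors $\tau\varepsilon$ in Lemma 4 sum to $o(1)$.

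By Lemma 4, the predictable increments are $O(\tau)$ and the martingale parts have total variance $O(\tau)$. The function $\langle P_u\tilde P_u\rangle$ is the integral of $(1+ux)^{-1}(1+u\tilde x)^{-1}$ against a positive measure of mass $\langle P\tilde P\rangle\le\Lambda$. So all three functions have bounded $u$-derivatives on compact subsets of $(0,\infty)$. This proves tightness.

Pass to an almost surely convergent representation in which the coefficient $\mu_{\lfloor t/\tau\rfloor}$ also has a weak-$*$ limit $\bar\mu$. Since $P(1-\Pi)=\Pi/u$,
$$
H=(\mu-2n+1/u)\,u\partial_u\Pi-\Pi/u. \tag{15}
$$
The first line of (11) therefore becomes
$$
\partial_tw=(\bar\mu-2uw)(w+u\partial_uw)+\partial_uw .
$$
Integrate in time and let $u\downarrow0$. Because $1-\Lambda u\le w\le1$, this gives $\bar\mu(t)=\int x\,\nu_t(\mathrm dx)$ for almost every $t$. Thus $w$ is a solution.

Finally,
$$
\langle(P-P_u)^2\rangle\le\langle P^2\rangle-\langle P_u^2\rangle=\mu+\partial_u\langle P_u\rangle. \tag{16}
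$$
By what we just proved, the time integral of the right side vanishes as $N\to\infty$ and then $u\downarrow0$. This gives the $L^1$ convergence of the coefficients. When $w\equiv\tilde w$, substituting (15) and $\pi=u^2p$ in the second line of (11) gives (6). ∎

### B.2 Characteristics and uniqueness

For a solution, define
$$
b=-\partial_uw,\qquad n_u=\partial_un=\int\frac{\nu_t(\mathrm dx)}{(1+ux)^2}>0,\qquad m=\frac b{n_u},\qquad g=m+2n .
$$
The quantity $m$ is the mean of $\nu_t$ after a decreasing reweighting. Hence $0\le m\le\mu$, and $g(t,0)=\mu(t)$. In the coordinates $(t,n)$, equation (4) and its $n$-derivative read
$$
\partial_nw=-m,\qquad \partial_tw=w(\mu-g),\qquad \partial_tg=w\,\partial_ng+m(\mu-g). \tag{17}
$$

The characteristics solve $\dot u=-1-u(\mu-2n)$. This vector field is locally Lipschitz in $u\ge0$. From any point, the backward characteristic enters $u>0$, stays there, and exists down to time zero. Along it,
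$$
\dot n=-w,\qquad \dot w=(\mu-2n)w,\qquad \dot g=(g-2n)(\mu-g). \tag{18}
$$

Differentiating (4) shows that $b$ satisfies the equation for $p$ with $\gamma=0$. Put $D=b-p$, which is the limit of $\frac12\langle(P_u-\tilde P_u)^2\rangle$. Then $0\le D\le b$ and
$$
\dot D=[2(\mu-2n)-4un_u]D-2u^2D^2+\gamma(b-D),\qquad \gamma(t)=\tfrac\beta2D(t,0). \tag{19}
$$
The integrated forms of (18) and (19) also hold for characteristics ending at $u=0$. Indeed, all terms are bounded, so we may let the endpoint decrease to zero. Dominated convergence in these integrated forms shows that $\mu$ and $\gamma$ are continuous.

Now take regular inputs, so that $\nu_0$ has compact support. Let $w_1,w_2$ be solutions with this initial value. Along a characteristic of $w_1$, their difference $z$ obeys
$$
\dot z=(\mu_1-2n_1)z+(\mu_1-\mu_2-2uz)\,\partial_un_2 .
$$
Hence $|z|\le C\int_0^t|\mu_1-\mu_2|$ on bounded sets. The two characteristics ending at $(t,0)$ differ by a bound of the same form. The function $g(0,\cdot)$ is locally Lipschitz on $[0,\infty)$, so (18) gives
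$$
|\mu_1(t)-\mu_2(t)|\le C\int_0^t|\mu_1-\mu_2| .
$$
By Gronwall's inequality the solution is unique, and in particular $w\equiv\tilde w$. The same argument applied to (19) shows that $D$ is unique. The scaling limit is therefore deterministic.

We still need convergence of $Q$ at each fixed time. At $t=0$ it follows from the bound on $\|P\|$. For $t>0$, the inequality $\mu\ge\langle P_u^2\rangle$ gives $\mu_{\lfloor t/\tau\rfloor}\ge\mu(t)-o(1)$ in probability.

For the upper bound, use the $L^1$ convergence to choose a layer within time $\delta$ before $t$ at which the coefficient converges. Started there, the stopped supermartingale bounds the conditional mean at time $t$ by $\sup_{[t-\delta,t]}\mu+3\delta+o(1)$. Letting $\delta\downarrow0$ and using the lower bound gives $\mu_{\lfloor t/\tau\rfloor}\to\mu(t)$ in probability. By (16),
$$
Q^{\lfloor t/\tau\rfloor}\longrightarrow Q(t)=1-\frac{D(t,0)}{\mu(t)} .
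$$

The denominator is positive, and $Q(t)<1$. To see both, use
$$
P_u-\tilde P_u=(1+uP)^{-1}(P-\tilde P)(1+u\tilde P)^{-1}.
$$
For regular inputs this identity gives $0<D(0,u)\le D(0,0)$. Since $\dot D\ge-CD$ locally, it follows that $\mu(t)\ge D(t,0)>0$ for all $t$.

## C Solution at large depth

### C.1 The spectrum

**Proposition 6.** *Every solution converges as $t\to\infty$ to the equilibrium (5) with $\rho=\min(\kappa,1)$, and $\mu(t)\to\rho+\rho^{-1}$.*

**Proof.** On the characteristic ending at $(t,0)$, let $s$ be backward time and let a prime denote $\mathrm d/\mathrm ds$.

*The function $\mu$ is bounded.* Suppose $M=\mu(t)=\max_{[0,t]}\mu$ exceeds both $5$ and $\mu(0)+2$. By (18),
$$
(g-M)'=m(g-M)+m(M-\mu).
$$
Thus $g\ge M$ and $\int_0^sm(M-\mu)\le g-M\le2n$. As long as $n\le1$, we have $m\ge M-2$, and so $\int_0^s(M-\mu)\le2/3$. It follows that $w\le e^{2/3-3s}$ and $n=\int_0^sw\le e^{2/3}/3<1$.

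Hence $n<1$ all the way to time zero, where $\mu(0)\ge m\ge M-2$. This is a contradiction. From now on let $M=\sup\mu$.

*A Lyapunov function.* On the same characteristic, $w=1+n^2-\int\mu\,\mathrm dn$. Since $w\le1$, we get $n\le M$ and $g\le3M$. From (17),
$$
\partial_t(g^2)=\partial_n\big[w(g^2-\mu^2)\big]-m(g-\mu)^2 .
$$
Integrate over the region between $n=0$ and the characteristic. The boundary term at $n=0$ vanishes, and the moving boundary contributes $-w\mu^2\le0$. So the integral of $m(g-\mu)^2$ over this region is at most $9M^3$.

We have $m\,\mathrm dn=b\,\mathrm du$. Also $u'\ge1-2u^2$, which gives $u\ge1/2$ for $s\ge1$. Letting $t\to\infty$ yields
$$
\int_0^\infty\!\!\int_0^{1/2}b\,(g-\mu)^2\,\mathrm du\,\mathrm dt<\infty. \tag{20}
$$

*The limit points.* Let $t_j\to\infty$. As in Proposition 5, a subsequence of the time shifts converges to a solution on $\mathbb R$, with $\mu$ converging in $L^1_{\rm loc}$. By (20) and analyticity in $u$, at almost every time this limit has either $\nu_t=\delta_0$ or $g\equiv\mu$.

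At fixed $u$, equation (4) reads $\partial_tw=(\mu-g)n_u$. In the first case, therefore, $w=1$ and $\partial_tw=-2u$, which is possible only on a null set of times. So the limit is stationary and $w=1-\mu n+n^2$.

Since $m\ge0$, we have $n\le\mu/2$, and hence $w=n/u\to0$ as $u\to\infty$. The quadratic thus has a real root, and the limit has the form (5) for some $\rho\in(0,1]$. Integrating (18) over one unit of time shows that $\mu(t_j)\to\rho+\rho^{-1}$. In particular $\liminf_{t\to\infty}\mu(t)\ge2$.

*The value of $\rho$.* On the limiting characteristic, $n\uparrow\rho$ and $w\downarrow0$ as $s\to\infty$. Since $n$ increases backward and is at most $\kappa$ at time zero, we have $\rho\le\kappa$.

Suppose $\rho<1$, and take $\delta>0$ with $\rho+2\delta<1$. Choose $t_*$ such that $\mu\ge2(\rho+2\delta)$ after time $t_*$. For a large fixed $s$ and all large $j$, the characteristic ending at $(t_j,0)$ has $n\le\rho+\delta/2$ and $w\le\delta^2/2$.

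Further back, $w'\le-2\delta w$ as long as $n\le\rho+\delta$ and the time exceeds $t_*$. So $n$ increases by at most $\delta/4$ before time $t_*$ is reached, and the value of $w$ there tends to zero with $j$. On $[0,t_*]$ we have $w'\le2Mw$.

At time zero, therefore, $w\to0$, $u\to\infty$ and $\limsup n\le\rho+\delta$. This gives $\kappa\le\rho+\delta$, and so $\kappa=\rho$. ∎

### C.2 The two-input fixed point: proof of Theorem 1

At equilibrium, $n'=w$ and $u=n/w$. Direct differentiation gives
$$
u'=\frac{1-n^2}{w},\qquad (\log u')'=\mu-2n-2un_u,\qquad u'^2b=K,\qquad \frac{2u^2}{u'^2}=J .
$$
Thus $y=u'^2D$ turns (19) into (7), with $0\le y\le K$. The function $K$ decreases strictly from $K(0)=\mu$.

**The function $\Psi$.** Fix $c\ge0$. The difference $z\ge0$ of two nonnegative solutions of $-y'=c(K-y)-Jy^2$ on $[0,S]$ obeys $z'\ge Jz^2$. Hence
$$
z(0)\le\Big(\int_0^SJ\Big)^{-1}\longrightarrow0\qquad(S\to\infty). \tag{21}
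$$
The solutions with $y(S)=0$ increase with $S$ and are bounded by $\mu$. Their limit is the unique nonnegative solution on $[0,\infty)$. Since (21) is uniform in $c$, the function $\Psi$ is continuous.

For $c>0$, the function $v=y/c$ solves $-v'=K-c(v+Jv^2)$. By comparison, $\Psi(c)/c$ is strictly decreasing, and it tends to $\int_0^\infty K$ as $c\downarrow0$. Also
$$
\Psi(c)\le c\int_0^\infty e^{-cs}K(s)\,\mathrm ds<\mu. \tag{22}
$$
So $c=\frac\beta2\Psi(c)$ has a positive root $\gamma^\star$ exactly when $\frac\beta2\int_0^\infty K>1$, and that root is unique. By (9), this happens exactly outside the coherent phase. In the coherent phase, set $\gamma^\star=0$.

**Comparison.** Let $\gamma_+$ and $\gamma_-$ be the upper and lower limits of $\gamma(t)$. By Proposition 6, the spectral coefficients in (19), over the last $S$ units of the characteristic ending at $(t,0)$, converge boundedly to their equilibrium values as $t\to\infty$.

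Because $D\le b$, replacing $\gamma$ by an upper or lower bound turns (19) into a differential inequality. Letting $t\to\infty$ and then $S\to\infty$, and using (21), we obtain
$$
\gamma_+\le\tfrac\beta2\Psi(\gamma_+),\qquad \gamma_-\ge\tfrac\beta2\Psi(\gamma_-). \tag{23}
$$
Thus $\gamma_+\le\gamma^\star$, and $\gamma_-$ equals $0$ or $\gamma^\star$. This step does not use regularity of the inputs.

**A lower barrier.** Suppose $\delta\ge0$ and $S$ satisfy
$$
\frac\beta2\int_0^Se^{\delta s}K(s)\,\mathrm ds>1. \tag{24}
$$
We claim that, for all large $t$ and all small $c>0$,
$$
\gamma(t-s)\ge ce^{\delta s}\ \text{ for all } s\in[0,S]\quad\Longrightarrow\quad\gamma(t)>c .
$$
To see this, compare $D$ with the solution of (19) that has forcing $ce^{\delta s}$ and vanishes at $s=S$. Its terminal value, divided by $c$, tends to the integral in (24) as $c\downarrow0$ and $t\to\infty$.

For regular inputs, $\gamma$ is continuous and positive. Considering the first crossing time then gives $\gamma(t)\ge c_0e^{-\delta t}$ for all $t$, for some $c_0>0$.

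In the coherent phase, $K$ has a power-law tail, so (24) can be met for every $\delta>0$. Together with $\gamma_+=0$, this proves part 1.

Outside the coherent phase, (24) can be met with $\delta=0$. Hence $\gamma_->0$ and $\gamma(t)\to\gamma^\star$. This proves (10), and (22) gives $0<Q^\star<1$.

Finally let $\rho$ be small. Then $K\ge\mu-3\rho$ and $J\mu^2\le3$. For $c\ge\beta/(4\rho)$, the constant $\mu-(3+13/\beta)\rho$ is a subsolution, and so it is a lower bound for $\Psi(c)$. It follows that $\gamma^\star>\beta/(4\rho)$, and then that $Q^\star\le(3+13/\beta)\rho^2$. ∎

### C.3 Power laws: proof of Theorem 2

By uniqueness the spectrum stays at equilibrium. So (7) holds for all $t\ge0$, with $\mu=2$ and
$$
u=s(1+s),\qquad K=\frac{2(1+2s)}{(1+s)^3},\qquad J=\frac{2s^2(1+s)^2}{(1+2s)^2}.
$$
Put $f(t)=D(t,0)=2(1-Q(t))$, so that $\gamma=\beta f/2$. Write $y(s)$ for the solution along the characteristic ending at $(t,0)$.

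Dropping the negative terms in (7) and using $D(0,u)\le D(0,0)$ gives
$$
f(t)\le(1+2t)^2f(0)+\tfrac{3\beta}2\sup_{[0,t]}f .
$$
This proves the first claim.

For the second claim, start from
$$
f(t)\le y(t/2)+\frac\beta2\int_0^{t/2}K(s)f(t-s)\,\mathrm ds. \tag{25}
$$
For each fixed $j$,
$$
\frac\beta2\int_0^{t/2}K(s)\Big(\frac{t}{t-s}\Big)^j\mathrm ds\longrightarrow\frac{3\beta}2<1 .
$$
So if $y(t/2)=O(t^{-j})$, taking running suprema of $t^jf(t)$ in (25) gives $f=O(t^{-j})$.

First, $y\le K$ gives $f=O(t^{-2})$. On $[t/2,3t/4]$ we then have $-y'\le Ct^{-4}-t^2y^2/8$, which gives $y(t/2)=O(t^{-3})$. Hence $f=O(t^{-3})$, and $y=O(t^{-3})$ throughout $[0,t/2]$.

Let $\eta_t(x)=t^3y(xt)$. On compact subsets of $(0,1)$,
$$
\eta_t'=\big(\tfrac12x^2+o(1)\big)\eta_t^2+O(1/t).
$$
Comparison with the limiting Riccati equation gives $\limsup\eta_t(x)\le\eta(x):=6/(1-x^3)$.

For the lower bound, $Jy\le JK$ is bounded, so $-y'\ge\gamma K-Cy$. Since $\gamma$ is positive on $[0,1]$, we get $y(t-1)\ge ct^{-2}$. From there on we use $-(1/y)'\le J+\gamma/y$, which gives
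$$
\frac1{y(xt)}\le Ct^2+\int_{xt}^{t-1}J(s)\exp\Big(\int_{t-s}^\infty\gamma\Big)\mathrm ds=(1+o(1))\frac{t^3(1-x^3)}6 .
$$
Thus $\eta_t\to\eta$ on $(0,1)$.

Now integrate (7) over $[0,t/2]$. The term $\gamma y$ contributes $O(t^{-5})$. By dominated convergence, $t^3\int_0^{t/2}Jy^2\to\eta(1/2)-\eta(0)$. Therefore
$$
f(t)=\frac{6+o(1)}{t^3}+\frac\beta2\int_0^{t/2}K(s)f(t-s)\,\mathrm ds .
$$
Taking upper and lower limits gives $t^3f(t)\to6/(1-3\beta/2)$, as required. ∎

## D Infinite depth first: proof of Theorem 3

We start the scaling limit at a uniformly chosen deep layer. This requires two estimates that hold in *every* state. In both, $c$ and $C$ depend only on $\sigma$.

**The activations do not vanish.** The variable $\zeta/q_l$ is a convex combination of squared standard Gaussians. Hence $\mathbb E\zeta^2\le3q_l^2$ and, by Jensen's inequality, $\mathbb E(\zeta/q_l)^{-1/4}\le C$. The bound $F(\zeta)\ge\sigma^2\zeta/(1+\zeta)$ and Cauchy–Schwarz give $\bar q\ge\sigma^2q_l/(1+3q_l)$.

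So $\chi$ is an average of $N$ independent variables with mean one, bounded variance, and a bounded moment of order $-1/4$. The arithmetic–geometric mean inequality gives $\mathbb E\chi^{-2}\le C$ for $N\ge8$. Hence $\mathbb E\chi^{-1}=1+o(1)$ uniformly, and
$$
\mathbb E[1/q_{l+1}]\le(1+o(1))\,\sigma^{-2}\big(\mathbb E[1/q_l]+3\big).
$$
Since $\sigma>1$, for large $N$ we obtain
$$
\limsup_{l\to\infty}\mathbb E[1/q_l]\le C. \tag{26}
$$

**The representation does not concentrate in fewer directions.** Choose $j=(1-o(1))r$ linearly independent columns of $X^0$, with $j\le r$. They remain independent almost surely. Let $\mathcal L_l\le j\log r$ be the log-determinant of their Gram matrix at layer $l$, and let the columns of $V$ be an orthonormal basis of their span. Then
$$
\mathcal L_{l+1}-\mathcal L_l=\log\det(V^\top A^\top AV)-j\log\chi .
$$
The last term has nonnegative mean by Jensen's inequality. Writing $\mathcal G_l$ for the conditional mean of the increment, we claim that
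$$
\mathcal G_l\ge c\,q_l\mu_l-C\ \ \text{always},\qquad
\mathcal G_l\ge2\beta(\mu_l-2)-O_\Lambda(\varepsilon)\ \ \text{at $\Lambda$-good layers}. \tag{27}
$$

For the first bound, let $\Sigma$ be the covariance of $\sqrt{h(\zeta)}\,V^\top\xi$. Restricting to $\zeta\le\zeta_0$ for a large constant $\zeta_0$ shows that $cI\preceq\Sigma\preceq\sigma^2I$. Gaussian integration by parts and $\mu\le r$ give $\|\Sigma-(\mathbb Eh)I\|_1\le C$. Therefore $\log\det\Sigma\ge j\log\mathbb Eh-C$.

Let $\hat\Sigma$ be the sample covariance of these vectors after whitening. For $N$ independent isotropic vectors with bounded sub-Gaussian norm in dimension $j=o(N)$, we have $\|\hat\Sigma-I\|\le1/2$ except with probability $2e^{-cN}$ [18]. On that event,
$$
\log\det\hat\Sigma\ge\operatorname{tr}(\hat\Sigma-I)-\|\hat\Sigma-I\|_F^2 .
$$
The right side has mean at least $-Cj^2/N\ge-C$.

On the exceptional event, use
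$$
\log\det\hat\Sigma\ge j\log\big(c\min_ih(\zeta_i)\big)+\log\det(V^\top U^\top UV/N).
$$
This lower bound has a polynomially bounded second moment, so the event contributes $o(1)$. Thus $\mathcal G_l\ge j\log\mathbb Ea^2-C$.

Next,
$$
\mathbb Ea^2-1=-\operatorname{Cov}(h(\zeta),\zeta)/\bar q\ge c\operatorname{Var}(\zeta)/q_l=2cq_l\mu/r .
$$
For the inequality, write the covariance using an independent copy $\zeta'$, and restrict to $\zeta,\zeta'\le\zeta_0$, where $-h'\ge c$. For large $\zeta_0$ this restriction keeps half of $\mathbb E(\zeta-\zeta')^2$, because $\|\zeta-\zeta'\|_{L^4}\le3\|\zeta-\zeta'\|_{L^2}$. Since $\mathbb Ea^2\le C$, the first bound in (27) follows.

For the second bound, expand $\log\det(I+E_{11})$ to second order using (12)–(14), and treat the exceptional event as above. The mean is
$$
\tau\big(j\mu-\operatorname{tr}V^\top PV\big)-\frac{j^2}{2N}+O_\Lambda(\varepsilon).
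$$
The claim follows from $\operatorname{tr}V^\top PV\le r$ and $r\tau=r^2/2N=2\beta$.

**The stationary limit.** For each $N$, choose $L_N$ so that the upper limit in Theorem 3 is attained to within $1/N$. Take it so large that $L_N\tau\to\infty$ and, for both inputs, $(j\log r-\mathcal L_0)/L_N\to0$ and the average of $\mathbb E[1/q_l]$ over $l<L_N$ is bounded. Let $l$ be uniform on $\{0,\dots,L_N-1\}$.

Telescoping gives $\mathbb E\mathcal G_l\le o(1)$. By (26) and the first bound in (27), both $1/q_l$ and $\mu_l$ are tight. Proposition 5 therefore applies from layer $l$.

Shifting $l$ by $O(1/\tau)$ changes its law by $o(1)$ in total variation. Hence every limit process is stationary in $t$, and $q_l,\tilde q_l\to q$ in probability. Now use the second bound in (27) on good layers and $\mathcal G_l\ge-C$ elsewhere. Letting $\Lambda\to\infty$ gives $\mathbb E\mu(0)\le2$ for the limit process.

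By Proposition 6, each path converges to an equilibrium. A stationary process that converges almost surely is constant. So the spectrum is at equilibrium at all times, with a possibly random $\rho$. The bound $\mathbb E(\rho+\rho^{-1})\le2$ forces $\rho=1$. The same holds for the second input, so $w\equiv\tilde w$.

Since $\beta\le2/3$, inequality (23) gives $\gamma(t)\to0$. By stationarity $\gamma\equiv0$. The $L^1$ convergence in Proposition 5 and the approximate shift invariance now give $\langle(P-\tilde P)^2\rangle\to0$ in probability at layer $l$.

**The rotation.** We have $\|X^\top\tilde X\|_1\ge\operatorname{tr}P^{1/2}\tilde P^{1/2}$. Combined with the Powers–Størmer inequality [19], this gives
$$
\min_{\Theta\in O(k)}\|X\Theta-\tilde X\|_F^2\le\|P^{1/2}-\tilde P^{1/2}\|_F^2\le\|P-\tilde P\|_1 .
$$
For $x_0>0$, the eigenvectors of $P$ and $\tilde P$ with eigenvalue above $x_0$ span a space of dimension at most $2r/x_0$. Splitting along this space gives
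$$
\frac1r\|P-\tilde P\|_1\le2\sqrt{2/x_0}\;\langle(P-\tilde P)^2\rangle^{1/2}+\nu[0,x_0]+\tilde\nu[0,x_0].
$$
The equilibrium measure has no atom at zero. So the left side tends to zero in probability.

Replace $X^l$ by $X^l\Theta$ for a minimizing $\Theta$. By equivariance, all later layers are multiplied by the same $\Theta$, and $P$ is unchanged. Now $\omega\to1$ at layer $l$.

By Cauchy–Schwarz, $|\langle X^\top P\tilde X\rangle|\le\max(\mu,\tilde\mu)$, and likewise with $\tilde P$. Since $\mu,\tilde\mu\to2$ and $\gamma\to0$ in $L^1_{\rm loc}$, the last line of (11) shows that every limit path satisfies
$$
\frac{\mathrm d\omega}{\mathrm dt}\ge2\omega-2,\qquad \omega(0)=1,\qquad \omega\le1 .
$$
Hence $\omega\equiv1$.

Finally, $\|X\Theta-\tilde X\|_F^2=2r(1-\omega)$, and both $q_{l'}$ and $\tilde q_{l'}$ tend to $q$ uniformly over $l\le l'\le l+T\sqrt N$. This proves Theorem 3. ∎
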